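\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\vf}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\be}{\mathbf e}
\newcommand{\by}{\mathbf y}
\newcommand{\br}{\mathbf r}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Spectral symbols with logarithmic remainder and divergence analysis\\ of Iterative Filtering on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

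\begin{abstract}
Iterative Filtering decomposes a signal by repeatedly subtracting a moving average. On the $N\times N$ latitude--longitude grid of the sphere, this average is discretized by cell integrals (the matrix $B$) or by point values (the matrix $Op$). Barbarino, Cavassi and Cicone found the spectral symbol of $Op$ for a conic filter whose radius $R$ is a fixed multiple $m$ of the mesh size $\pi/N$. Their theorem leaves an error $o(N^2)$ in the eigenvalue sums, and they deduce divergence for $m=2$. In this work we determine the symbols of both matrices for every radial filter whose profile is Lipschitz with a derivative of bounded variation. For $C^6$ test functions, we prove that the error is $O(\log(2\pi/R))$, uniformly in $N$ and in $R\in[\pi/N,\pi]$. For fixed $m$ this is $O(\log N)$, an order attained by $Op$ for the cone with $m=2$. We then describe the limit of the whole spectrum of $B$, as $R\to0$, for every nonnegative integrable profile. Finally, for the cone and fixed $m$, we show that the limiting proportion of negative eigenvalues is positive exactly when $m>1$ for $Op$, and for every $m>0$ for $B$.
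\end{abstract}

\section{Introduction}

Measurements in geophysics and astrophysics are often non-stationary and sampled on a sphere. A common way to analyse non-stationary data goes back to the Empirical Mode Decomposition \cite{EMD}: a local mean is subtracted again and again, until an oscillatory component is left. In Iterative Filtering (IF) \cite{LWZ} the local mean is a convolution. This iteration, called sifting, is then linear, and its convergence depends on the eigenvalues of one matrix. For periodic signals the matrix is circulant and the question is well understood \cite{CZ}. For filters that vary from point to point, it has been studied in \cite{CGS} through Generalized Locally Toeplitz (GLT) sequences \cite{GLT}.

Barbarino, Cavassi and Cicone \cite{BCC} carried IF to the sphere. On a grid of $N^2$ cells with mesh size $h=\pi/N$, they introduce the sifting matrix $B$ and replace it by a matrix $Op$ of point values. Their main result \cite[Theorem 3]{BCC} concerns the conic filter of radius $R=mh$ with $m$ fixed. It gives an explicit symbol $\kappa$ such that, for continuous compactly supported $F$,
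\[
\sum_{k=1}^{N^2}F(\lambda_k(Op))=N^2\mean{F(\kappa)}+o(N^2),
\]
where $\mean{\cdot}$ is the mean over the domain of $\kappa$. They show that $\kappa$ takes negative values for $m=2$, so that sifting diverges. For $B$ itself they give numerical evidence. We know of no later improvement of this theorem.

Matrices with slowly varying diagonals were introduced by Kac, Murdock and Szeg\H o \cite{KMS}. Second-order results for their determinants are due to Mejlbo and Schmidt \cite{MS} and to Ehrhardt and Shao \cite{ES}; see the survey \cite{BLM}. These results treat one-level matrices with smooth, summable diagonals and do not cover the sphere. Here the bandwidth blows up at the poles, and for the cone the $t$-th diagonal has corners and a supremum of order $1/|t|$.

In this work we replace $o(N^2)$ by a logarithm. Let the profile of the filter be Lipschitz with a derivative of bounded variation. For $A=Op$ and for $A=B$, each with its own symbol, Theorem \ref{thm:main} gives
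\[
\Big|\sum_{k=1}^{N^2}F(\lambda_k(A))-N^2\mean{F(\kappa_A)}\Big|\le C\,\|F\|_{C^6}\log\frac{2\pi}{R}
\qquad\text{for all }N\text{ and all }h\le R\le\pi,
\]
with $C$ depending only on the profile. In particular there is no term of order $N$, as there would be for a two-level Toeplitz matrix. Theorem \ref{thm:sharp} shows that the poles do produce a term of order $\log N$ in the example of \cite{BCC}. We then study convergence. For any nonnegative integrable profile, the spectrum of $B$ fills the range of the planar Fourier transform of the profile as $R\to0$, with no outliers in the limit (Theorem \ref{thm:B}). For the cone, we find all fixed values of $m$ that give a positive limiting proportion of negative eigenvalues (Theorem \ref{thm:cone}).

The proof uses the midpoint sampling of \cite{KMS}. The absence of a first-order correction for this sampling is familiar from the Weyl calculus \cite{DS}. Our task is to make this cancellation quantitative up to the poles, for nonsmooth diagonals and uniformly in the radius.

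Section \ref{sec:IF} describes the filters and the matrices. Section \ref{sec:symbol} proves the remainder estimate and its optimality. Section \ref{sec:conv} deals with convergence, and Section \ref{sec:end} lists some open questions.

\section{Iterative Filtering on the latitude--longitude grid}\label{sec:IF}

\subsection{Filters and grid}

We write a point of $\mathbb S^2$ as $x=(\alpha,\vf)$, where $\alpha$ is the longitude and $\vf\in[0,\pi]$ is the distance from the south pole. The area element is $\sin\vf\,d\alpha\,d\vf$. The arc distance $d=d(x,x')$ satisfies
\begin{equation}\label{eq:hav}
\sin^2\frac d2=\sin^2\frac{\vf-\vf'}2+\sin\vf\sin\vf'\,\sin^2\frac{\alpha-\alpha'}2,
\qquad
\sin\vf\sin\vf'=\sin^2\frac{\vf+\vf'}2-\sin^2\frac{\vf-\vf'}2 .
\end{equation}

\begin{definition}
A \emph{profile} is a measurable function $w:[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$ and satisfies $2\pi\int_0^1w(r)r\,dr=1$. It is \emph{regular} if it is Lipschitz on $[0,\infty)$ and $w'$ has bounded variation. The associated filter of radius $R\in(0,\pi]$ is
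\[
f(x,x')=\frac{w(d(x,x')/R)}{Z},\qquad Z=2\pi\int_0^Rw(r/R)\sin r\,dr .
\]
\end{definition}

The \emph{cone} of \cite{BCC} is the regular profile $w(r)=\frac3\pi(1-r)^+$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $w$. For example, $R^2/Z=1+O(R^2)$.

Let $h=\pi/N$ and $\vf_p=(p-\frac12)h$. For $z=(i,p)\in\Z_N\times\{1,\dots,N\}$, the cell $S_z$ is the coordinate rectangle with centre $x_z=((2i-1)h,\vf_p)$ and sides $2h$ and $h$. With $\sinc y=\sin y/y$, its area is
\[
|S_z|=2h^2\sinc(h/2)\sin\vf_p .
\]
We set $m=R/h$ and assume $m\ge1$. Results for fixed $m$ extend to $0<m<1$, because that filter is also the one with profile $m^{-2}w(\cdot/m)$ and radius $h$.

\subsection{The two sifting matrices}

The matrices of \cite{BCC} are
\[
B_{zz'}=\frac1{|S_z|}\int_{S_z}\int_{S_{z'}}f(x,x'),\qquad Op_{zz'}=|S_{z'}|\,f(x_z,x_{z'}),
\]
the second being used only for continuous profiles. Let $A$ be either of them and let $D=\operatorname{diag}(|S_z|)$. The matrix $H=D^{1/2}AD^{-1/2}$ is real and symmetric. Thus $A$ is diagonalizable with real eigenvalues $\lambda_1\le\dots\le\lambda_{N^2}$. The sifting iterates $(I-A)^n\mathbf g$ converge for every signal $\mathbf g$ if and only if these eigenvalues lie in $[0,2)$. For $A=B$, the matrix $H$ represents the compression of the convolution operator $\mathcal Lg=\int f(\cdot,x')g(x')$ to the functions that are constant on cells.

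We treat the two matrices together. For $A=B$, let $U,U'$ be independent and uniform on $[-\frac12,\frac12]^2$. For $A=Op$, let $U=U'=0$. Given $z=(i,p)$ and $z'=(i',q)$, put $x=x_z+(2hU_1,hU_2)$ and $x'=x_{z'}+(2hU_1',hU_2')$, and call $\psi,\psi'$ their second coordinates. Then
\begin{equation}\label{eq:H}
H_{zz'}=\frac{2c_0}{m^2}\,\E\Big[\frac{\sin\psi\sin\psi'}{\sqrt{\sin\vf_p\sin\vf_q}}\;w\Big(\frac{d(x,x')}R\Big)\Big],
\qquad c_0=\sinc(h/2)^{\pm1}\frac{R^2}Z=1+O(R^2),
\end{equation}
with the plus sign for $Op$. We also write
\[
s=p-q,\qquad t\equiv i-i'\ \text{ with }\ -\tfrac N2<t\le\tfrac N2,\qquad \bar\vf=\frac{\vf_p+\vf_q}2,\qquad V=U-U',\qquad W=\frac{U_2+U_2'}2 .
\]
The substitution $(U_2,U_2')\mapsto(-U_2',-U_2)$ shows that $(V,W)$ and $(V,-W)$ have the same law.

\section{Spectral analysis of the sifting matrices}\label{sec:symbol}

\subsection{The symbol candidates}

For $u,v\in\R$, $t,s\in\Z$ and $0<\vf<\pi$, define
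\begin{equation}\label{eq:symbol}
\begin{gathered}
g_{u,v}(\vf)=\frac{2\sin\vf}{m^2}\,w\Big(\frac{\sqrt{4u^2\sin^2\vf+v^2}}m\Big),\qquad
a_{t,s}=\E\,g_{t+V_1,s+V_2},\\
\kappa_A(\vf,\theta)=\sum_{t,s}a_{t,s}(\vf)\,e^{\ii(t\theta_1+s\theta_2)} .
\end{gathered}
\end{equation}
The coefficients $a_{t,s}$ are even in $t$ and in $s$, so $\kappa_A$ is real. We denote by $\mean{\cdot}$ the mean over $(0,\pi)\times[-\pi,\pi]^2$, and by $\mean{\cdot}_\theta$ the mean over $\theta$ alone.

For $Op$ we have $a_{t,s}=g_{t,s}$, and for the cone this is the symbol of \cite{BCC}, with $\vf=\pi x_2$. For $B$, the function $(u,v)\mapsto g_{u,v}$ is convolved with $(1-|u|)^+(1-|v|)^+$ before it is sampled. The two symbols do not have the same distribution in general: for the cone, $\mean{\kappa_B}<\mean{\kappa_{Op}}$ for every $m$.

From here to Theorem \ref{thm:main}, the profile is regular. The coefficient $a_{t,s}(\vf)$ vanishes unless $|s|\le2m$ and $|t|\le1+m/(2\sin\vf)$. Hence
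\begin{equation}\label{eq:abound}
0\le a_{t,s}\le C\sin\vf/m^2,\qquad \sum_{t,s}a_{t,s}\le C .
\end{equation}

\subsection{Support and size of the entries}

Set $L=\log(2\pi/R)$, $\sigma(\vf)=R+|\sin\vf|$ and $\sigma_p=\sigma(\vf_p)$. We will often use that $R\le\sigma\le5$ and
\begin{equation}\label{eq:sigma}
\sigma(\vf)\le\Big(1+\frac{|\vf-\vf'|}R\Big)\sigma(\vf'),\qquad
h\sum_{p=1}^N\frac1{\sigma_p}+\int_0^\pi\frac{d\vf}{\sigma(\vf)}\le CL .
\end{equation}
Fix a large constant $C_0=C_0(w)$. We say that $z'$ is \emph{close} to $z$ if $|s|\le2m$ and $|t|\le C_0m/\sigma_p$. At most $Cm^2/\sigma_p$ indices are close to $z$. A real symmetric $N^2\times N^2$ matrix $K$ is \emph{local} if $K_{zz'}=0$ unless $z'$ is close to $z$, and $|K_{zz'}|\le C_0\sigma_p/m^2$.

The absolute row sums of a local matrix are at most $C$. We fix $\Lambda=\Lambda(w)$ larger than these sums and than the sum in \eqref{eq:abound}. The norms $\|F\|_{C^k}$ are taken on $[-\Lambda,\Lambda]$.

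\begin{lemma}\label{lem:local}
The matrix $H$ is local. If $K$ is local, $G\in C^2$ and $|s|\le2m$, then
\[
|G(K)_{zz'}-G(0)\delta_{zz'}|\le C\|G\|_{C^2}\,\sigma_p/m^2 .
\]
\end{lemma}

\begin{proof}
If $H_{zz'}\ne0$, then $d(x,x')<R$ for some $x\in S_z$ and $x'\in S_{z'}$. So $|s|\le m+1\le2m$. If $\sin\vf_p\ge4R$, then $\sin\psi$ and $\sin\psi'$ are at least $\sigma_p/2$, and \eqref{eq:hav} gives $|\sin(th)|\le R/\sigma_p+h$. Hence $|t|\le Cm/\sigma_p$. If $\sin\vf_p<4R$, the same bound follows from $|t|\le N/2=\pi m/(2R)$. The size of the entries follows from \eqref{eq:H}, since $\sin\psi\le3\sin\vf_p$, $\sin\psi'\le3\sin\vf_q$ and $\sigma_q\le3\sigma_p$.

For the second claim, write $G(K)=G(0)I+G'(0)K+KG_2(K)K$ with $|G_2|\le\|G\|_{C^2}$. The column $z$ of $K$ has squared norm at most $C\sigma_p/m^2$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\subsection{Regularity of the diagonals}

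Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,10]$ and $1$ on $[11,\infty)$. We remove the polar caps by setting
\[
\tilde g_{u,v}(\vf)=\chi(\sin\vf/R)\,g_{u,v}(\vf),\qquad b_{t,s}(\vf)=\chi(\sin\vf/R)\,a_{t,s}(\vf),\qquad \tilde\kappa=\chi(\sin\vf/R)\,\kappa_A,
\]
and we extend these functions by zero outside $(0,\pi)$.

\begin{lemma}\label{lem:reg}
We have $|\tilde g_{u,v}'|\le C/m^2$, and $\tilde g_{u,v}''$ is a measure of total variation at most $C/m^2$. Define the measures
\[
\nu_{t,s}=\E\,|\tilde g''_{t+V_1,s+V_2}|,\qquad \nu=\sum_{t,s}\nu_{t,s}.
\]
Then $b_{t,s}$ and $\nu_{t,s}$ vanish unless $|s|\le2m$ and $|t|<N/2$, and they are supported where $|t|\le Cm/\sigma(\vf)$. Moreover,
\begin{equation}\label{eq:nu}
|b'_{t,s}|\le\frac C{m^2},\qquad |b''_{t,s}|\le\nu_{t,s},\qquad \nu_{t,s}(\R)\le\frac C{m^2},\qquad \int\sigma\,d\nu\le CL .
\end{equation}
\end{lemma}

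\begin{proof}
Put $r(y)=\sqrt{4u^2y^2+v^2}/m$, $\beta=|v|/m$ and $\Gamma(y)=y\,w(r(y))$, so that $g_{u,v}(\vf)=2m^{-2}\Gamma(\sin\vf)$. If $u=0$, then $\Gamma$ is linear. Otherwise $r$ is increasing on $(0,\infty)$ and
\[
\Gamma'(y)=w(r)+w'(r)\,(r-\beta^2/r).
\]
The factor $r-\beta^2/r$ is increasing, and it lies in $[0,1]$ as long as $r\le1$. Hence the supremum and the total variation of $\Gamma'$ on $(0,\infty)$ are at most $C$, uniformly in $u,v,m$. The same holds for
\[
\big(\chi(y/R)\Gamma(y)\big)'=\chi(y/R)\Gamma'(y)+(y/R)\chi'(y/R)\,w(r(y)).
\]
Substituting $y=\sin\vf$ proves the claims on $\tilde g_{u,v}$, and with them the first three bounds in \eqref{eq:nu}.

On the support of the cutoff, $\sin\vf\ge10R$. This forces $R\le1/10$ and $N>31$. There the condition $|t|\le1+m/(2\sin\vf)$ implies both $|t|\le Cm/\sigma$ and $|t|\le1+N/(20\pi)<N/2$. Finally, since $N/m=\pi/R$,
\[
\int\sigma\,d\nu\le\frac C{m^2}\sum_{|s|\le2m}\ \sum_{|t|<N/2}\min\Big\{1,\frac m{|t|}\Big\}\le CL. \qedhere
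\]
\end{proof}

We will combine this lemma with the following inequality, valid whenever $g''$ is a measure and $\delta\ge0$:
\begin{equation}\label{eq:diff}
|g(\vf+\delta)+g(\vf-\delta)-2g(\vf)|\le\delta\,|g''|\big([\vf-\delta,\vf+\delta]\big).
\end{equation}

\subsection{Approximation by a midpoint matrix}

Define the symmetric matrix $M$ by
\[
M_{zz'}=b_{t,s}(\bar\vf).
\]
It is local by \eqref{eq:abound} and Lemma \ref{lem:reg}. The same formula makes sense for all $p,q\in\Z$. It gives zero unless $1\le p,q\le N$, because $|\vf_p-\bar\vf|\le R$ when $|s|\le2m$, and $b_{t,s}$ vanishes within distance $10R$ of the poles. So we may also regard $M$ as an operator on $\ell^2(\Z_N\times\Z)$.

\begin{lemma}\label{lem:entries}
If $z'$ is close to $z$, then
\[
|H_{zz'}-M_{zz'}|\le C\frac{h^2}{\sigma_p}+h\,\nu_{t,s}\big([\bar\vf-h,\bar\vf+h]\big).
\]
\end{lemma}

\begin{proof}
If $\sin\bar\vf\le12R$, then $\sigma_p\le14R$, and both entries are $O(\sigma_p/m^2)=O(h^2/\sigma_p)$.

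Assume now $\sin\bar\vf>12R$. The cutoff equals $1$ near $[\bar\vf-h,\bar\vf+h]$, and the sines of all the latitudes below are comparable with $\sigma_p$. Put
\[
\ve=R/\sigma_p,\qquad u=t+V_1,\qquad v=s+V_2,\qquad \bar\psi=\frac{\psi+\psi'}2=\bar\vf+hW .
\]
Then $|hv|\le3R$, $|hu|\le C\ve$ and $R\le5\ve$. The second identity in \eqref{eq:hav} gives
\[
\sin\psi\sin\psi'=\sin^2\bar\psi\,(1+O(\ve^2)),\qquad \sqrt{\sin\vf_p\sin\vf_q}=\sin\bar\vf\,(1+O(\ve^2)).
\]
The first one then gives $2\sin(d/2)=d_0(1+O(\ve^2))$, where $d_0=h\sqrt{4u^2\sin^2\bar\psi+v^2}\le CR$. Therefore $d=d_0+O(R\ve^2)$. Since $w$ is Lipschitz and $\ve^2\sigma_p/m^2=h^2/\sigma_p$, formula \eqref{eq:H} becomes
\[
H_{zz'}=\E\Big[\frac{\sin\bar\psi}{\sin\bar\vf}\,g_{u,v}(\bar\psi)\Big]+O\Big(\frac{h^2}{\sigma_p}\Big),
\qquad \frac{\sin\bar\psi}{\sin\bar\vf}=1+\cot\bar\vf\,\sin(hW)+O(h^2).
\]
By the symmetry $W\mapsto-W$ and Lemma \ref{lem:reg},
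\[
\cot\bar\vf\;\E\big[\sin(hW)\,g_{u,v}(\bar\psi)\big]=\cot\bar\vf\;\E\big[\sin(hW)\big(g_{u,v}(\bar\psi)-g_{u,v}(\bar\vf)\big)\big]=O(h^2/\sigma_p).
\]
By the same symmetry,
\[
\E\,g_{u,v}(\bar\psi)-M_{zz'}=\tfrac12\E\big[g_{u,v}(\bar\vf+hW)+g_{u,v}(\bar\vf-hW)-2g_{u,v}(\bar\vf)\big].
\]
An application of \eqref{eq:diff} ends the proof.
\end{proof}

\begin{lemma}\label{lem:HM}
With $M$ regarded as an $N^2\times N^2$ matrix, $|\tr F(H)-\tr F(M)|\le C\|F\|_{C^3}L$.
\end{lemma}

\begin{proof}
The matrices $K_\tau=M+\tau(H-M)$, $0\le\tau\le1$, are local, and
\[
\tr F(H)-\tr F(M)=\int_0^1\tr\big(F'(K_\tau)(H-M)\big)\,d\tau .
\]
By Lemma \ref{lem:local} with $G=F'$, it is enough to bound
\[
\sum_z|H_{zz}-M_{zz}|+\sum_{z,z'}\frac{\sigma_p}{m^2}\,|H_{zz'}-M_{zz'}| .
\]
We insert Lemma \ref{lem:entries}. Each row has at most $Cm^2/\sigma_p$ nonzero entries, so the terms $h^2/\sigma_p$ contribute at most $CNh^2\sum_p1/\sigma_p\le CL$. For fixed $(t,s)$, the intervals $[\bar\vf-h,\bar\vf+h]$ cover each point at most three times as $p$ varies, and $\sigma_p\le C\sigma$ on them. So the other terms contribute at most $CNh\big(\nu_{0,0}(\R)+m^{-2}\int\sigma\,d\nu\big)\le CL$.
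\end{proof}

\subsection{Freezing the latitude}

For $1\le j\le N$, let $T_j$ be the translation-invariant operator on $\ell^2(\Z_N\times\Z)$ with entries $b_{t,s}(\vf_j)$. Let $\be_j$ be the coordinate vector of index $(0,j)$. Since $M$ is invariant under shifts of the longitude, the trace in Lemma \ref{lem:HM} equals $N\sum_{j=1}^N\be_j^*F(M)\be_j$.

\begin{lemma}\label{lem:freeze}
We have $\displaystyle N\sum_{j=1}^N\big|\be_j^*\big(F(M)-F(T_j)\big)\be_j\big|\le C\|F\|_{C^6}L$.
\end{lemma}

\begin{proof}
Fix $j$ and write $T=T_j$, $\be=\be_j$, $E=M-T$ and
\[
\ve=\frac R{\sigma_j},\qquad \eta^2=\frac{\sigma_j}{m^2},\qquad \omega_j=R\int\Big(1+\frac{|\vf-\vf_j|}R\Big)^{-3}d\nu(\vf).
\]
Let $X$ and $Y$ be the multiplications by $(p-j)/m$ and by $Y_p=1+|p-j|/m$. If $|s|\le2m$, then $Y_q\le3Y_p$ and $|\bar\vf-\vf_j|\le RY_p$. Schur's test therefore gives the following fact, for $k,l\in\{0,1,2\}$. If a symmetric operator $K$ has no entries with $|s|>2m$, and its absolute row sums are at most $\beta Y_p^{k+l}$, then $\|Y^{-k}KY^{-l}\|\le C\beta$.

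\emph{The frozen evolution.} Put $\by_\tau=e^{\ii\tau T}\be$ and $\br_\tau=\by_\tau-\be$. The commutators $T'=[X,T]$ and $T''=[X,T']$ are translation invariant, so they commute with $T$. The three operators $T,T',T''$ have norm at most $C$, entries at most $C\eta^2$ and columns of norm at most $C\eta$. From $Xe^{\ii\tau T}=e^{\ii\tau T}(X+\ii\tau T')$ and $X\be=0$ we get
\[
X\br_\tau=\ii\tau\,e^{\ii\tau T}T'\be,\qquad X^2\br_\tau=e^{\ii\tau T}\big(\ii\tau T''-\tau^2(T')^2\big)\be .
\]
Also $\|\br_\tau\|\le|\tau|\,\|T\be\|$, and $e^{\ii\tau T}-I=\ii\tau T+TG_2(T)T$ with $|G_2|\le\tau^2/2$. Hence
\begin{equation}\label{eq:r}
\|Y^k\br_\tau\|\le C(1+|\tau|)^k\eta\quad(k=1,2),\qquad \|\br_\tau\|_\infty\le C(1+|\tau|)^2\eta^2 .
\end{equation}

\emph{The second-order term.} By \eqref{eq:nu}, the entries of $E$ in row $(i,p)$ are at most $CRY_p/m^2$. If $RY_p\le\sigma_j/2$, then $\sigma(\bar\vf)\ge\sigma_j/2$, so at most $Cm^2/\sigma_j$ of them are nonzero. Their absolute sum is then at most $C\ve Y_p$. If $RY_p>\sigma_j/2$, the same bound holds, because the absolute row sums of $M$ and $T$ are at most $C$. It follows that
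\[
\|EY^{-1}\|\le C\ve,\qquad \|E\be\|^2\le C\ve R/m^2=C\ve^2\eta^2 .
\]
With \eqref{eq:r}, this gives $\|E\by_\tau\|\le C(1+|\tau|)\ve\eta$. We now apply Duhamel's formula twice. The remainder is a double integral of terms $(E\by_{\tau'})^*e^{\ii\tau''M}E\by_\tau$ with $|\tau|,|\tau'|\le|\xi|$, so
\begin{equation}\label{eq:duhamel}
\be^*\big(e^{\ii\xi M}-e^{\ii\xi T}\big)\be=\ii\int_0^\xi\by_{\tau-\xi}^*E\,\by_\tau\,d\tau+O\big((1+|\xi|)^4\ve^2\eta^2\big).
\end{equation}

\emph{The first-order term.} The reflection $J:(i,p)\mapsto(i,2j-p)$ fixes $\be$. It commutes with $T$, because $b_{t,-s}=b_{t,s}$. So it fixes every $\by_\tau$, and in \eqref{eq:duhamel} we may replace $E$ by $E^+=(E+JEJ)/2$. The entries of $E^+$ are second differences:
\[
E^+_{zz'}=\tfrac12\big[b_{t,s}(\vf_j+\delta)+b_{t,s}(\vf_j-\delta)-2b_{t,s}(\vf_j)\big],\qquad \delta=|\bar\vf-\vf_j| .
\]
By \eqref{eq:diff}, the absolute sum of row $(i,p)$ is at most
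\[
RY_p\;\nu\big([\vf_j-RY_p,\vf_j+RY_p]\big)\le8Y_p^4\,\omega_j .
\]
Thus $\|Y^{-2}E^+Y^{-2}\|\le C\omega_j$ and $\|E^+\be\|_1\le8\omega_j$. Moreover $\be^*E^+\be=0$. Writing $\by=\be+\br$ and using \eqref{eq:r}, we obtain $|\by_{\tau-\xi}^*E^+\by_\tau|\le C(1+|\xi|)^4\omega_j\eta^2$ for $\tau$ between $0$ and $\xi$. Altogether,
\[
\big|\be^*\big(e^{\ii\xi M}-e^{\ii\xi T}\big)\be\big|\le C(1+|\xi|)^5\,\frac{h^2}{\sigma_j}+C(1+|\xi|)^5\,\frac{\sigma_j\omega_j}{m^2}.
\]

\emph{Summation.} Extend $F$ from $[-\Lambda,\Lambda]$ to a $C^6$ function of comparable norm supported in $[-\Lambda-1,\Lambda+1]$. By Cauchy--Schwarz and Plancherel, $\int(1+|\xi|)^5|\widehat F(\xi)|\,d\xi\le C\|F\|_{C^6}$. By Fourier inversion, it remains to sum the two weights above. We have $Nh^2\sum_j1/\sigma_j\le CL$, and by \eqref{eq:sigma} and \eqref{eq:nu},
\[
N\sum_j\frac{\sigma_j\omega_j}{m^2}\le\frac{NR}{m^2}\int\sigma(\vf)\sum_j\Big(1+\frac{|\vf-\vf_j|}R\Big)^{-2}d\nu(\vf)\le C\,\frac{NR}m\int\sigma\,d\nu\le CL .
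\]
In the last step we used $NR/m=\pi$.
\end{proof}

\begin{lemma}\label{lem:quad}
We have $\displaystyle\Big|N\sum_{j=1}^N\be_j^*F(T_j)\be_j-N^2\mean{F(\kappa_A)}\Big|\le C\|F\|_{C^3}L$.
\end{lemma}

\begin{proof}
Normalize $\|F\|_{C^3}=1$ and put $G(\vf)=\mean{F(\tilde\kappa(\vf,\cdot))}_\theta$. Diagonalizing $T_j$ gives
\[
\be_j^*F(T_j)\be_j=\frac1N\sum_{k\in\Z_N}\frac1{2\pi}\int_{-\pi}^\pi F\big(\tilde\kappa(\vf_j,2\pi k/N,\theta_2)\big)\,d\theta_2 .
\]

\emph{The sum over $k$.} This is the trapezoidal rule for $G(\vf_j)$. It is exact for affine $F$, since $|t|<N/2$, so in this step we may assume $F'(0)=0$. The error is a sum of Fourier coefficients at the nonzero multiples of $N$. Hence it is at most
\[
\frac C{N^2}\mean{|\partial_{\theta_1}^2F(\tilde\kappa)|}_\theta
\le\frac C{N^2}\mean{|\tilde\kappa|\,|\partial_{\theta_1}^2\tilde\kappa|+|\partial_{\theta_1}\tilde\kappa|^2}_\theta
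\le\frac C{N^2}\,\frac{m^2}{\sigma_j^2}\sum_{t,s}b_{t,s}(\vf_j)^2\le\frac C{N^2\sigma_j}.
\]
Here we used Parseval's identity, $|t|\le Cm/\sigma_j$ and $\sum b_{t,s}^2\le C\sigma/m^2$. Multiplied by $N$ and summed over $j$, these errors give at most $CL$.

\emph{The sum over $j$.} The midpoint rule gives
\[
\Big|N\sum_jG(\vf_j)-N^2\mean{F(\tilde\kappa)}\Big|\le Nh\,|G''|\big((0,\pi)\big).
\]
Let $F_{t,s}(\vf)=\mean{F'(\tilde\kappa)e^{\ii(t\theta_1+s\theta_2)}}_\theta$, a Lipschitz function of $\vf$. Then $G'=\sum F_{t,s}b'_{t,s}$, and as measures
\[
G''=\sum_{t,s}F_{t,s}\,b''_{t,s}+\mean{F''(\tilde\kappa)(\partial_\vf\tilde\kappa)^2}_\theta\,d\vf .
\]
Taylor's formula for $F'$ gives $|F_{t,s}|\le\delta_{(t,s),(0,0)}+C\sigma/m^2$. Lemma \ref{lem:reg} gives $\sum(b'_{t,s})^2\le C/\sigma$. Therefore
\[
|G''|\big((0,\pi)\big)\le C\Big(\nu_{0,0}(\R)+\int\sigma\,d\nu+\int_0^\pi\frac{d\vf}\sigma\Big)\le CL .
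\]

\emph{The cutoff.} The symbols $\tilde\kappa$ and $\kappa_A$ differ only where $\sin\vf\le11R$, a set of latitudes of measure $O(R)$. There both $\mean{F(\kappa_A)}_\theta-F(0)$ and $G-F(0)$ are $O(a_{0,0}+\sum a_{t,s}^2)=O(R/m^2)$. The resulting error is $O(N^2R^2/m^2)=O(1)$.
\end{proof}

\subsection{Spectral symbol and remainder}

\begin{theorem}\label{thm:main}
Let $w$ be a regular profile. There are constants $C$ and $\Lambda$, depending only on $w$, with the following property. Let $N\ge1$, $\pi/N\le R\le\pi$ and $A\in\{Op,B\}$, and let $\kappa_A$ be the symbol \eqref{eq:symbol} with $m=RN/\pi$. Then the eigenvalues of $A$ and the values of $\kappa_A$ lie in $[-\Lambda,\Lambda]$, and for every $F\in C^6([-\Lambda,\Lambda])$,
\[
\Big|\sum_{k=1}^{N^2}F(\lambda_k(A))-N^2\mean{F(\kappa_A)}\Big|\le C\,\|F\|_{C^6}\log\frac{2\pi}R .
\]
\end{theorem}

\begin{proof}
The matrix $A$ is similar to $H$, which is local. Add the estimates of Lemmas \ref{lem:HM}, \ref{lem:freeze} and \ref{lem:quad}.
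\end{proof}

By \eqref{eq:abound}, the main term is $N^2F(0)+O(R^{-2})$. So the theorem connects the two regimes treated separately in \cite{BCC}, namely $R$ fixed and $RN$ fixed, and it covers all the intermediate ones. If no rate is wanted, the regularity of the profile can be dropped. We write $\{A\}_N\sim_\lambda\kappa$ when $N^{-2}\sum_kF(\lambda_k(A))\to\mean{F(\kappa)}$ for every continuous compactly supported $F$.

\begin{corollary}\label{cor:dist}
Fix $m>0$. Then $\{B\}_N\sim_\lambda\kappa_B$ for every profile, and $\{Op\}_N\sim_\lambda\kappa_{Op}$ for every continuous profile.
\end{corollary}

\begin{proof}
For regular profiles, approximate $F$ uniformly by smooth functions. In general, replace $w$ by a regular profile $w_1$. For $B$ and $R\le1$, the convolution operator changes in norm by at most $C\|w-w_1\|_{L^1(r\,dr)}$, and so does $H$. The same bound holds uniformly for the symbol, because the integer translates of $(1-|u|)^+(1-|v|)^+$ sum to $1$. For $Op$, the counting in Lemma \ref{lem:local} and in \eqref{eq:abound} bounds both changes by $C\|w-w_1\|_\infty$. By Weyl's inequality the ordered eigenvalues move by no more than $H$ does. Now let $w_1\to w$.
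\end{proof}

\subsection{Optimality of the logarithm}

\begin{theorem}\label{thm:sharp}
For the cone and fixed $m\ge1$, as $N\to\infty$,
\[
\sum_k\lambda_k(Op)^2=N^2\mean{\kappa_{Op}^2}+c_m\log N+O(1),\qquad
c_m=\frac9{2\pi m^6}\sum_{s\in\Z}\int_\R(y^2-s^2)\big[(m-\sqrt{s^2+y^2})^+\big]^2dy .
\]
In particular $c_1=3/(10\pi)$ and
\[
c_2=\frac9{128\pi}\Big(\frac{32}{15}-\frac{44}5\sqrt3+10\log(2+\sqrt3)\Big)>0 .
\]
Thus the logarithm in Theorem \ref{thm:main} cannot be replaced by a function of smaller order.
\end{theorem}

\begin{proof}
In this proof the constants may depend on $m$. Put $\Phi(r)=m^{-4}w(r/m)^2$ and $\Phi_s(y)=\Phi(\sqrt{s^2+y^2})$. By \eqref{eq:H},
\[
\tr H^2=c_0^2N\sum_{|p-q|<m}\Sigma_{pq},\qquad \Sigma_{pq}=4\sin\vf_p\sin\vf_q\sum_t\Phi\big(d(x_z,x_{z'})/h\big).
\]
Replacing $c_0^2=1+O(h^2)$ by $1$ costs $O(1)$. Set $y_0=\sin\bar\vf$. The $O(1)$ pairs $(p,q)$ with $y_0\le12R$ have $\Sigma_{pq}=O(h)$, so they too contribute $O(1)$.

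For the other pairs put $\ve=h/y_0$ and $y=2ty_0$. Only $O(1/y_0)$ values of $t$ matter, and $y=O(1)$ for them. From \eqref{eq:hav},
\[
\sin\vf_p\sin\vf_q=y_0^2\Big(1-\frac{s^2\ve^2}4+O(\ve^4)\Big),\qquad \frac dh=\sqrt{s^2+\tilde y^2}+O(h^2),
\]
where
\[
\tilde y=\frac2h\sqrt{\sin\vf_p\sin\vf_q}\,\sin(th)=y\Big(1-\ve^2\Big(\frac{s^2}8+\frac{y^2}{24}\Big)+O(\ve^4)\Big).
\]
The numbers $y$ and $\tilde y$ have the same sign, and $\Phi_s'$ is Lipschitz on each open half-line. Therefore
\[
\Sigma_{pq}=Q_s(y_0)-4h^2\sum_{t\in\Z}\Psi_s(2ty_0)+O\Big(h^2+\frac{h^4}{y_0^3}\Big),
\]
with
\[
Q_s(y_0)=4y_0^2\sum_{t\in\Z}\Phi_s(2ty_0),\qquad \Psi_s(y)=\frac{s^2}4\Phi_s(y)+\Big(\frac{s^2y}8+\frac{y^3}{24}\Big)\Phi_s'(y).
\]
Every compactly supported function $\Psi$ of bounded variation satisfies
\begin{equation}\label{eq:riemann}
\sum_{t\in\Z}\Psi(2ty_0)=\frac1{2y_0}\int_\R\Psi+O(1).
\end{equation}
Integration by parts gives $\int\Psi_s=-I_s/8$, where $I_s=\int(y^2-s^2)\Phi_s(y)\,dy$. Hence
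\[
\Sigma_{pq}=Q_s(y_0)+\frac{h^2I_s}{4y_0}+O\Big(h^2+\frac{h^4}{y_0^3}\Big).
\]
For fixed $s$, the latitudes $\bar\vf$ form a progression of step $h$, and $\sum1/y_0=(2/h)\log N+O(1/h)$. After summing and multiplying by $N$, the second term gives $\frac\pi2I_s\log N+O(1)$ and the errors give $O(1)$.

It remains to sum $Q_s$. The function $y^2\Phi_s$ has a Lipschitz derivative. Its second derivative has bounded variation and integral zero. So $Q_s''(y_0)=4\sum_t(y^2\Phi_s)''(2ty_0)=O(1)$ almost everywhere, by \eqref{eq:riemann}. Also $Q_s(y_0)=O(y_0)$. The midpoint rule then yields
\[
N\sum_{\bar\vf}Q_s(\sin\bar\vf)=\frac Nh\int_0^\pi Q_s(\sin\vf)\,d\vf+O(1).
\]
Since $Q_s(\sin\vf)=\sum_ta_{t,s}(\vf)^2$, these main terms add up to $N^2\mean{\kappa_{Op}^2}$. This proves the expansion, with $c_m=\frac\pi2\sum_sI_s$.

For $m=2$, the integral in $c_m$ equals $32/15$ for $s=0$, and $-\frac{22}5\sqrt3+5\log(2+\sqrt3)$ for each of $s=\pm1$. The total is $0.0608\ldots>0$.
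\end{proof}

\section{Consequences for the convergence of sifting}\label{sec:conv}

\subsection{Case of general filters}

Let $\widehat w(\xi)=2\pi\int_0^1w(r)J_0(\xi r)\,r\,dr$ be the planar Fourier transform of the profile, and put
\[
\mu=\inf_{\xi\ge0}\widehat w(\xi).
\]
The function $\widehat w$ is $1$-Lipschitz, satisfies $|\widehat w|\le\widehat w(0)=1$, and tends to zero at infinity. So $\mu\le0$, and the closure of its range is $[\mu,1]$.

\begin{theorem}\label{thm:B}
Let $w$ be any profile, not necessarily regular.
\begin{enumerate}
\item[(a)] For $h\le R\le1$, the eigenvalues of $B$ lie in $[\mu-CR^2,1]$.
\item[(b)] For every open interval $\Omega$ that meets $[\mu,1]$, there are $c,R_0>0$ such that $B$ has at least $cR^{-2}$ eigenvalues in $\Omega$ whenever $h\le R\le R_0$. Hence the spectral radius of $I-B$ tends to $1+|\mu|$ as $R\to0$, uniformly in $N\ge\pi/R$.
\item[(c)] Fix $m>0$, and let $\kappa_B^\dagger$ be the nondecreasing rearrangement of $\kappa_B$ on $[0,1]$. Then
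\[
\max_k|\lambda_k(B)-\kappa_B^\dagger(k/N^2)|\to0 .
\]
The proportion of negative eigenvalues of $B$ has a limit, which is positive if and only if $\mu<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By the Funk--Hecke formula, the eigenvalues of $\mathcal L$ are
\[
\tau_\ell=\frac{2\pi}Z\int_0^Rw(r/R)P_\ell(\cos r)\sin r\,dr\le1,\qquad \ell\ge0,
\]
where $P_\ell$ is the Legendre polynomial. Hilb's formula \cite[Theorem 8.21.6]{Sz} states that, for $0<r\le1$, the difference $P_\ell(\cos r)-(r/\sin r)^{1/2}J_0((\ell+\frac12)r)$ is $O(r^2)$ if $\ell r\le1$, and $O(r^{1/2}\ell^{-3/2})$ if $\ell r\ge1$. It is thus $O(r^2)$ uniformly in $\ell$. Consequently $\tau_\ell=\widehat w((\ell+\frac12)R)+O(R^2)$. The claim follows because $H$ is a compression of $\mathcal L$.

(b) Let $\Pi(\theta)=\sinc^2(\theta_1/2)\sinc^2(\theta_2/2)$. Poisson summation gives $\sum_{n\in\Z^2}\Pi(\theta+2\pi n)=1$ and
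\begin{equation}\label{eq:poisson}
\kappa_B(\vf,\theta)=\sum_{n\in\Z^2}\Pi(\theta+2\pi n)\;\widehat w\Bigg(m\sqrt{\frac{(\theta_1+2\pi n_1)^2}{4\sin^2\vf}+(\theta_2+2\pi n_2)^2}\Bigg).
\end{equation}
So $\kappa_B$ is a convex combination of values of $\widehat w$, and it takes values in $[\mu,1]$.

Choose $\xi_0\ge0$ and $\delta>0$ such that $\Omega$ contains all points within $4\delta$ of $\widehat w(\xi_0)$. For small $\tau>0$, consider the set
\[
\mathcal U=\Big\{0<\vf\le\tau,\quad\Big|\frac{m\theta_1}{2\sin\vf}-\xi_0\Big|\le\tau,\quad|m\theta_2|\le\tau\Big\}.
\]
On $\mathcal U$ we have $|\theta|\le(2\xi_0+3)\tau$. The term $n=0$ in \eqref{eq:poisson} has weight at least $1-|\theta|^2/12$, so
\[
|\kappa_B-\widehat w(\xi_0)|\le2\tau+(2\xi_0+3)^2\tau^2/6\quad\text{on }\mathcal U .
\]
Fix $\tau$, independently of $m$, so that the right-hand side is at most $\delta$. The measure of $\mathcal U$ is at least $\tau^4/m^2$.

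As in Corollary \ref{cor:dist}, choose a regular profile $w_1$ that moves the symbol and all the eigenvalues by at most $\delta$, for all $h\le R\le1$. Choose a smooth $F$ with $0\le F\le1$, equal to $1$ within $2\delta$ of $\widehat w(\xi_0)$ and to $0$ beyond $3\delta$. Theorem \ref{thm:main}, applied to $w_1$ and $F$, shows that the number of eigenvalues of $B$ in $\Omega$ is at least
\[
\frac{N^2\tau^4}{4\pi^3m^2}-C'L=\frac{\tau^4}{4\pi R^2}-C'\log\frac{2\pi}R,
\]
with $C'$ independent of $N$ and $R$. This proves the count. Together with (a), it gives $\lambda_1(B)\to\mu$, and hence the limit of the spectral radius.

(c) By \eqref{eq:poisson} and the sets $\mathcal U$, the essential range of $\kappa_B$ is exactly $[\mu,1]$. So $\kappa_B^\dagger$ is continuous on $[0,1]$. We now argue as Bogoya, B\"ottcher and Maximenko do in \cite{BBM}. By Corollary \ref{cor:dist}, the nondecreasing step functions $y\mapsto\lambda_{\max\{1,\lceil yN^2\rceil\}}(B)$ converge to $\kappa_B^\dagger$ on $(0,1)$. By (a) they also converge at the endpoints. Monotone functions that converge pointwise to a continuous limit on $[0,1]$ converge uniformly.

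Finally, $\kappa_B(\vf,\cdot)$ is a trigonometric polynomial equal to $1$ at the origin, so $\{\kappa_B=0\}$ is a null set. The proportion of negative eigenvalues therefore tends to the normalized measure of $\{\kappa_B<0\}$. This measure is positive exactly when $\mu<0$.
\end{proof}

If $\mu<0$, sifting with $B$ thus diverges for all small radii, and refining the grid does not help. If $\mu=0$, one step multiplies the area-weighted norm of a signal by at most $1+CR^2$. We do not claim convergence in this case, since positive definiteness does not always pass from the plane to the sphere \cite{Ge,HZ}.

\subsection{Case of conic filters}

\begin{theorem}\label{thm:cone}
Let $w$ be the cone and fix $m>0$. For both matrices, the proportion of negative eigenvalues has a limit as $N\to\infty$. For $Op$ the limit is positive if and only if $m>1$. For $B$ it is positive for every $m$. Moreover, there is an absolute constant $R_0>0$ such that sifting with $B$ diverges, for some signal, whenever $h\le R\le R_0$.
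\end{theorem}

\begin{proof}
Put $k_s(y)=(m-\sqrt{s^2+y^2})^+$. For $Op$, the coefficient $a_{t,s}(\vf)$ equals $k_s(2t\sin\vf)$ times a positive factor independent of $t$ and $s$. The symbol is continuous for $0<\vf<\pi$, and for each $\vf$ it is a nonzero trigonometric polynomial. By Corollary \ref{cor:dist} the limit exists, and it is positive exactly when $\kappa_{Op}$ is negative somewhere.

If $m\le1$, only $s=0$ contributes. The function $k_0$ is positive definite on $\R$, so $\kappa_{Op}\ge0$.

Let $m>1$ and suppose that $\kappa_{Op}\ge0$. Put $\beta=\sqrt{m^2-1}$, take an integer $n>m(m+\beta)$, and choose $\vf$ with $2\sin\vf=m/n$. The mean of $\kappa_{Op}$ over $\theta_2$ is then a multiple of the Fej\'er kernel $\sum_t(1-|t|/n)^+e^{\ii t\theta_1}$. This kernel vanishes at $\theta_1=2\pi l/n$ for $1\le l<n$. A nonnegative continuous function with mean zero vanishes, so $\kappa_{Op}(\vf,2\pi l/n,\cdot)\equiv0$. Taking the coefficient of $e^{\ii\theta_2}$ gives
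\[
\sum_{t\in\Z}k_1(mt/n)\,e^{2\pi\ii lt/n}=0,\qquad 1\le l<n .
\]
Hence the $n$-periodic sequence $K(t)=\sum_{j\in\Z}k_1(mt/n+jm)$ is constant. But $k_1$ is supported in $[-\beta,\beta]$, and $m/n<m-\beta$. So $K(0)=k_1(0)=m-1$, while $K(1)=k_1(m/n)<m-1$. This is a contradiction.

The claims on $B$ follow from Theorem \ref{thm:B} once we know that $\mu<0$. This fact is classical \cite{Go}, and it also follows from the above. Indeed, if $\widehat w\ge0$, then $w(|\cdot|)$ is positive definite on $\R^2$. Its samples on every lattice are then positive definite, and $\kappa_{Op}\ge0$ for every $m$.
\end{proof}

\subsection{A convergent version}

Following \cite{BC}, the authors of \cite{BCC} stabilize sifting by using $B^TB$ in place of $B$, and state that its spectrum lies in $[0,1]$. This inclusion holds if the adjoint is taken for the area-weighted inner product, in which $B$ is self-adjoint. One then obtains $B^2$, which has the same kernel as $B$ and eigenvalues in $[0,1]$. So $(I-B^2)^n$ converges for every profile, radius and grid.

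\begin{remark}
For the ordinary transpose, the inclusion fails whenever $N\ge3$. Since $B\mathbf 1=\mathbf 1$, the bound $\|B\|_2\le1$ would force $B^T\mathbf 1=\mathbf 1$. As $B^T=DBD^{-1}$, the nonconstant vector $D^{-1}\mathbf 1$ would be fixed by $B$. This is impossible, because $\tau_\ell<1$ for $\ell\ge1$. An eigenvalue of $B^TB$ above $1$ does not by itself imply divergence.
\end{remark}

\section{Conclusions}\label{sec:end}

For regular profiles and $C^6$ test functions, the symbols \eqref{eq:symbol} describe the eigenvalue sums of both sifting matrices up to $O(\log(2\pi/R))$, at all radii from the mesh size to $\pi$. The poles make this order unavoidable in general. For the matrix $B$ and small radii, the limiting growth rate of sifting depends only on the infimum of the planar Fourier transform of the profile.

Some questions remain open. We computed the coefficient of $\log N$ only for $Op$, the cone and $F(x)=x^2$, and we do not know whether such a coefficient exists for every smooth $F$. We have not tried to minimize the number of derivatives of $F$. We also do not know whether $Op$, which is not a compression of the convolution operator, can have outliers.

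\begin{thebibliography}{99}

\bibitem{EMD} N.~E. Huang et al., The empirical mode decomposition and the Hilbert spectrum for nonlinear and non-stationary time series analysis, Proc. R. Soc. Lond. A 454 (1998) 903--995.

\bibitem{LWZ} L.~Lin, Y.~Wang, H.~Zhou, Iterative filtering as an alternative algorithm for empirical mode decomposition, Adv. Adapt. Data Anal. 1 (2009) 543--560.

\bibitem{CZ} A.~Cicone, H.~Zhou, Numerical analysis for iterative filtering with new efficient implementations based on FFT, Numer. Math. 147 (2021) 1--28.

\bibitem{CGS} A.~Cicone, C.~Garoni, S.~Serra-Capizzano, Spectral and convergence analysis of the discrete ALIF method, Linear Algebra Appl. 580 (2019) 62--95.

\bibitem{GLT} C.~Garoni, S.~Serra-Capizzano, Generalized Locally Toeplitz Sequences: Theory and Applications, Vol.~II, Springer, 2018.

\bibitem{BCC} G.~Barbarino, R.~Cavassi, A.~Cicone, Extension and convergence analysis of Iterative Filtering to spherical data, Linear Algebra Appl. (2024); arXiv:2311.18657. We refer to the arXiv version.

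\bibitem{KMS} M.~Kac, W.~L. Murdock, G.~Szeg\H o, On the eigen-values of certain Hermitian forms, J. Rational Mech. Anal. 2 (1953) 767--800.

\bibitem{MS} L.~C. Mejlbo, P.~F. Schmidt, On the eigenvalues of generalized Toeplitz matrices, Math. Scand. 10 (1962) 5--16.

\bibitem{ES} T.~Ehrhardt, B.~Shao, Asymptotic behavior of variable-coefficient Toeplitz determinants, J. Fourier Anal. Appl. 7 (2001) 71--92.

\bibitem{BLM} A.~Bourget, A.~Alvarez Loya, T.~McMillen, Spectral asymptotics for Kac--Murdock--Szeg\H o matrices, arXiv:1610.00084.

\bibitem{DS} M.~Dimassi, J.~Sj\"ostrand, Spectral Asymptotics in the Semi-Classical Limit, Cambridge University Press, 1999.

\bibitem{Sz} G.~Szeg\H o, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

\bibitem{BBM} J.~M. Bogoya, A.~B\"ottcher, E.~A. Maximenko, From convergence in distribution to uniform convergence, arXiv:1509.01836.

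\bibitem{Ge} Y.~Ge, Isotropic positive definite functions on spheres: even-dimensional Gneiting's problem, arXiv:2608.22173.

\bibitem{HZ} W.~Huang, H.~Zhang, Exact-support counterexamples to Euclidean-to-spherical transfer of positive definiteness in even dimensions, arXiv:2608.25639.

\bibitem{Go} B.~I. Golubov, On Abel--Poisson type and Riesz means, Anal. Math. 7 (1981) 161--184.

\bibitem{BC} G.~Barbarino, A.~Cicone, Stabilization and variations to the adaptive local iterative filtering algorithm: the fast resampled iterative filtering method, arXiv:2111.02764.

\end{thebibliography}
\end{document}
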